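# Propagation of Fisher consistency under the difference convex algorithm for robust multicategory support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust multicategory support vector machines use truncated hinge losses and are computed by the difference convex algorithm (DCA). Their usual justification, Fisher consistency, concerns global minimizers of the conditional loss. However, the DCA is a local method, and the conditional loss has spurious local minimizers. In this paper, we ask whether Fisher consistency says anything about the classifier that is actually computed. For continuous predictors and Gaussian kernels of decreasing bandwidth, we show that it does. Critical points of vanishing roughness obey an all-or-nothing law on connected regions. Moreover, under an explicit bandwidth schedule, optimality on one small ball spreads to the whole region. Consequently, the DCA can learn the Bayes rule from a start that is wrong outside a set of arbitrarily small probability. From the standard convex start, it suffices that each connected Bayes region contains one point where a class has a majority. For the truncated reinforced loss, the same mechanism can erase the margins of a correct start.

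**Keywords** Bayes consistency · Difference convex algorithm · Kernel learning · Truncated hinge loss

**Mathematics Subject Classification** 90C26 · 62H30

## 1 Introduction

Margin-based classifiers replace the misclassification error by a surrogate loss. A basic requirement on the surrogate is Fisher consistency: at each value of the predictor, minimizing the conditional loss should select the most probable class. For convex losses, such as that of the Support Vector Machine (SVM), this property is directly relevant, because the training problem can be solved to global optimality.

Truncated hinge losses reduce the influence of outliers at the price of convexity. Wu and Liu [15] showed that truncation also makes the multicategory loss of Crammer and Singer [4] Fisher consistent. Without truncation, its conditional minimizer is zero wherever all class probabilities are below one half [8]. Zhang, Pham, Fu and Liu [17] developed two robust SVMs in the angle-based framework of [16], which we call RSVM 1 and RSVM 2. They computed both by the DCA [7], and left a closer study of the computed solutions for future work.

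There is reason to doubt that these solutions benefit from Fisher consistency. Started at zero, the DCA for RSVM 2 first computes the Crammer–Singer classifier. At the recommended truncation, the two losses coincide near zero. Hence, on a single conditional distribution without a majority class, the algorithm never moves. A confident prediction of a wrong class is a trap as well.

Existing theory does not settle the matter. Consistency results for the ramp loss, such as [3], assume global minimization. Qi et al. [12] proved that empirical stationary solutions of nonsmooth parametric problems approach population stationary solutions, which need not be optimal. Landscape results such as [9,10] treat parametric models, in regimes where spurious solutions can be excluded. To our knowledge, no earlier result shows that the DCA reaches the Bayes rule in a nonparametric problem from a start that lies in these traps.

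In this paper, we prove such a result. The reason behind it is that a fitted function switches between local minimizers across thin interfaces, and an interface can be at rest only where the conditional losses on its two sides agree. We first turn this into an all-or-nothing law, valid for every nonnegative polyhedral DC loss. We then show that the globally optimal value spreads over connected regions, and apply this to both classifiers of [17].

Several ideas come from the analysis of differential equations. Invasion by the state of lower energy is classical for reaction–diffusion equations [5,13]. Our proofs adapt Pohozaev's identity [11], a compactness argument in the spirit of Allard's constancy lemma [1], Struwe's monotonicity trick [14], and local energy estimates as in [6]. Decreasing the bandwidth is a form of continuation, as in [2], although we never change the loss.

Section 2 introduces the losses, and Sect. 3 describes the algorithm. The results are stated in Sect. 4, illustrated in Sect. 5 and discussed in Sect. 6. The proofs are given in the Appendix.

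## 2 Methodology

We recall the two losses in Sect. 2.1, and define the pointwise problem in Sect. 2.2.

### 2.1 Review of robust angle-based losses

Let $X\in\mathbb R^p$ and $Y\in\{1,\dots,k\}$. We identify an angle-based classification function with its vector of $k$ functional margins. Thus $f$ takes values in $\mathbb U=\{u\in\mathbb R^k:\sum_ju_j=0\}$, and predicts a class with the largest coordinate. This identification only rescales a squared norm penalty. Write
$$\mu_y(u)=u_y-\max_{j\ne y}u_j,\qquad u^j=e_j-\mathbf 1/k.$$

Both losses have the form $\phi_y=G_y-H_y$, with a truncation parameter $s\le0$. For RSVM 1,
$$G_y(u)=\gamma[k-1-u_y]_++(1-\gamma)\sum_{j\ne y}[1+u_j]_+,$$
$$H_y(u)=\gamma[(k-1)s-u_y]_++(1-\gamma)\sum_{j\ne y}[s+u_j]_+.$$
For RSVM 2,
$$G_y(u)=[1-\mu_y(u)]_+,\qquad H_y(u)=[s-\mu_y(u)]_+.$$
Our general results require only that $G_y,H_y$ are finite convex polyhedral functions on $\mathbb U$ and that $\phi_y\ge0$.

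### 2.2 Conditional losses and cells

Throughout, $(X,Y)$ has a bounded joint density $q_y(x)$. Put $q=\sum_yq_y$ and $P_y=q_y/q$. We assume that $D=\{q>0\}$ is open and that each $q_y$ is locally Lipschitz on $D$. For $\lambda>0$, define
$$\Phi(x,u)=\sum_yq_y(x)\phi_y(u),\qquad V(x,u)=\Phi(x,u)+\frac\lambda2|u|^2.$$
We call $u$ *critical at $x$*, and $V(x,u)$ a *critical value*, if
$$\lambda u\in\sum_yq_y(x)\{\partial H_y(u)-\partial G_y(u)\}.\tag{1}$$

A *cell* of a vector $u^*$ is a connected open set $\Omega\subset D$ such that $u^*$ is the unique global minimizer of $V(x,\cdot)$ for every $x\in\Omega$. On a cell, let
$$\operatorname{gap}(x)=\inf\{V(x,u)-V(x,u^*):u\ne u^*\text{ is critical at }x\}.$$
Lemma 1 in the Appendix shows that the gap is locally bounded away from zero.

## 3 Computational implementation using difference convex algorithm

We describe one step in Sect. 3.1, and two ways of combining steps in Sect. 3.2.

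### 3.1 Algorithm for a given bandwidth

Let $\kappa_h$ be the density of $N(0,h^2I_p)$. We use the Gaussian kernel $(\kappa_h*\kappa_h)(x-x')$. Its $\mathbb U$-valued reproducing kernel Hilbert space consists of the functions $f=\kappa_h*a$ with $a\in L^2$, and $\|f\|_h=\|a\|_2$. The objective is
$$E_h(f)=\frac1n\sum_{i=1}^n\phi_{y_i}(f(x_i))+\frac\lambda2\|f\|_h^2.$$
Given an input $f^-$, a DCA step chooses $\eta_i\in\partial H_{y_i}(f^-(x_i))$ and returns the minimizer of
$$\frac1n\sum_{i=1}^n\{G_{y_i}(f(x_i))-\eta_i\cdot f(x_i)\}+\frac\lambda2\|f\|_h^2.\tag{2}$$
A *critical point* is a function reproduced by such a step. If the $\eta_i$ are chosen among the gradients of the affine pieces, there are finitely many subproblems, and the DCA reaches a critical point in finitely many steps. For RSVM 1 and RSVM 2 with input zero, we take $\eta_i=0$. The first iterate is then the untruncated SVM.

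We define the *roughness* of $f$ as $r_h(f)=\|f\|_h^2-\|f\|_2^2\ge0$. It can be computed from the fitted kernel coefficients.

### 3.2 Algorithms for decreasing bandwidths

Given a start $f_0$, an initial bandwidth $h$ and an integer $M$, we compute $f_1,\dots,f_M$ in one of two ways.

- **Schedule A.** Obtain $f_m$ from $f_{m-1}$ by one DCA step at bandwidth $h_m=h/\sqrt m$.
- **Schedule B.** Obtain $f_m$ by running the DCA from $f_{m-1}$ to a critical point at bandwidth $h_m=2^{1-m}h$.

Schedule B is the ordinary DCA with warm starts along a tuning grid.

Let $\mathbb P$ and $\mathbb P_n$ be the true and empirical distributions. Let $\omega_n$ be the supremum of $|(\mathbb P_n-\mathbb P)F|$ over functions $F(x,y)$ that are bounded by 1 and 1-Lipschitz in $x$. For either schedule, we keep $\lambda$ fixed as $n\to\infty$ and require
$$h\to0,\qquad M\to\infty,\qquad\omega_nh_M^{-(p+2)}\to0.\tag{3}$$
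For Schedule A we also require $h^2\log M\to\infty$. The results hold for every sequence of data sets satisfying these conditions.

For independent observations with $E|X|<\infty$, we have $\omega_n=O(n^{-1/(2p+2)})$ almost surely. Indeed, dividing $[-1/\delta,1/\delta]^p$ into cubes of side $\delta$ gives $E\omega_n\le C(\delta+\delta^{-p}n^{-1/2})$, and the bounded differences inequality controls the deviation. Thus, with $0<\alpha<1/\{(p+1)(p+2)\}$ and $h=(\log n)^{-1/4}$, one can take $M=\lfloor n^\alpha\rfloor$ in Schedule A and $M=\lfloor\alpha\log_4n\rfloor$ in Schedule B.

## 4 Statistical properties

We first give two general theorems, and then turn to the two classifiers. Convergence *on* an open set means convergence in $L^1$ on each compact subset. Dependence on $n$ is suppressed.

**Theorem 1** *For each $n$, let $f$ be the output of a DCA step at bandwidth $h$, whose input $f^-$ is the output of a step at a bandwidth in $[h,1]$. Suppose that*
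$$h\to0,\qquad\omega_nh^{-(p+2)}\to0,\qquad r_h(f)\to0,\qquad\|f-f^-\|_h/h\to0.$$
*Then every subsequence has a further subsequence along which $V(x,f(x))$ converges on $D$ to a locally Lipschitz function $e(x)$, which is a critical value at almost every $x$. On each cell $\Omega$ of a vector $u^*$, one of the following holds:*

(i) *$e=V(\cdot,u^*)$ throughout $\Omega$, and $f\to u^*$ on $\Omega$;*

(ii) *$e\ge V(\cdot,u^*)+\operatorname{gap}$ almost everywhere in $\Omega$.*

For critical points, the condition on $f-f^-$ is automatic. Hence a critical point of vanishing roughness cannot be optimal on one part of a cell and trapped on another. The next theorem needs no assumption on roughness, and shows that one ball is enough to secure alternative (i).

**Theorem 2** *Use Schedule A with any start, and let $\Omega$ be a cell of $u^*$. If $f_{m_0}\to u^*$ on some ball in $\Omega$ for a fixed $m_0\ge1$, then $f_M\to u^*$ on all of $\Omega$.*

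A *Bayes component* of class $j$ is a connected component of $\{x\in D:q_j>\max_{l\ne j}q_l\}$. On it, put $\beta=q_j-\max_{l\ne j}q_l$. A *majority point* is a point where some $P_j>1/2$, and $Z$ denotes the set of all other points of $D$. Let $\operatorname{Err}(f)$ be the misclassification rate and $\operatorname{Err}^*$ the Bayes error.

**Theorem 3** *Consider RSVM 2 with $k\ge3$ and $s\in[-1/(k-1),0]$, and suppose that the Bayes class is almost surely unique. Then*
$$\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \operatorname{Err}(f_M)=\operatorname{Err}^*$$
*in each of the following cases:*

(a) *Schedule A is used with $f_0=0$, and every Bayes component contains a majority point.*

(b) *Schedule A is used with a fixed $f_0$, and every Bayes component of every class $j$ contains a ball on which $\mu_j(f_0)>|s|$.*

(c) *Schedule B is used with $f_0=0$, and $\operatorname{pr}(X\in Z)<2\int_U\beta$ for every Bayes component $U$.*

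In (a), the majority points may have arbitrarily small probability. In (b), the start is arbitrary outside the balls. The following proposition shows that the traps are real: no fixed number of steps leaves them, and the hypothesis in (a) cannot simply be dropped if the margins are to be recovered.

**Proposition 1** *Consider RSVM 2 with $k\ge3$ and $s\in[-1/(k-1),0]$.*

(a) *If $s<0$ and $f_0=0$, then in Schedule A, $f_m\to0$ on the interior of $Z$ for every fixed $m$.*

(b) *If $\mu_l(f_0)>|s|$ and $q_l>\lambda$ on a ball, then in Schedule A, $f_m\to u^l$ on that ball for every fixed $m\ge1$, whether or not $l$ is the Bayes class.*

(c) *If $s<0$, $f_0=0$ and $Z=D$, then $\|f_M\|_\infty\to0$ in both schedules.*

What spreads in Theorem 2 is the global minimizer, whatever its quality. For RSVM 1, this can undo a correct start.

**Theorem 4** *Consider RSVM 1 with $k=3$, $\gamma=1/2$ and $s=0$, and use Schedule A with $f_0=0$.*

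(a) *For every fixed $m\ge1$, $f_m\to3u^j$ on $\{q_j-\max_{l\ne j}q_l>12\lambda\}$.*

(b) *Let $U$ be a component of $\{P_1>1/3,\ P_2>1/3\}$ that contains a point with $P_1=P_2$. Let $A$ be open with compact closure in $U$. For all sufficiently small $\lambda$, $f_M\to(2,2,-4)$ on $A$.*

Thus the early iterates give the Bayes class margin 3, while the last iterate ties two classes in the limit. The proof also shows that, on $U$, every $u$ with $u_1,u_2\ge2$ minimizes $\Phi$. At these parameters, therefore, the Fisher consistency stated in [17, Theorem 1] does not hold for all minimizers.

## 5 Examples

Our first example is the simulation design of [17]. Three spherical normal classes are centered on the unit circle, and each is contaminated by the same normal cluster at $(3,0)$. The contamination cancels in $q_j-q_l$. Hence the Bayes components are the three uncontaminated sectors, and each class center is a majority point. Near $(3,0)$, all class probabilities are close to $1/3$, so the margins of the convex start vanish there. By Theorem 3(a), RSVM 2 nevertheless recovers the uncontaminated Bayes rule, even inside the cluster of outliers.

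Next, let $X$ be uniform on $(0,1)$, with class probabilities $(0.4,0.3,0.3)$. Use RSVM 2 with $s=-1/2$, $\lambda<0.1$ and Schedule A from zero. Then $f_M\to0$ by Proposition 1(c). Now add to $P_1$ a Lipschitz bump that reaches $0.6$ on an arbitrarily short interval, keeping $P_2=P_3$. The proof of Theorem 3(a) gives $f_M\to u^1$ on all of $(0,1)$. An arbitrarily small change in the distribution thus changes the limit everywhere.

## 6 Discussion

In this paper, we have shown that global minimizers of the conditional loss can determine the output of a local algorithm. The link is the connectedness of the regions on which those minimizers are constant.

The results have limits. They give no convergence rate, and condition (3) is not optimized. For the DCA run at a single bandwidth, Theorem 1 applies only if the roughness tends to zero, and we have not proved that it does. Finally, Theorem 4 shows that a margin vanishes, but does not determine how the resulting near ties are broken.

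## Appendix

Constants $C$ may depend on the loss, the distribution, $\lambda$ and fixed test functions, but not on $n$ or $m$. We take $n$ large.

We first record some facts about a step at a bandwidth $h\le1$ with $\omega_nh^{-(p+2)}\to0$. If $F$ and its Lipschitz constant are $O(h^{-2})$, then $(\mathbb P_n-\mathbb P)F\to0$. We use this without further comment.

The optimality condition for (2) says that $f=\kappa_h*a$, where
$$\lambda a=\frac1n\sum_ig_i\kappa_h(\cdot-x_i),\qquad g_i=\eta_i-\zeta_i,\quad\zeta_i\in\partial G_{y_i}(f(x_i)).\tag{4}$$
The $g_i$ are bounded. The probability density $\rho=n^{-1}\sum_i\kappa_{2h}(\cdot-x_i)$ satisfies $\rho\le\|q\|_\infty+C\omega_nh^{-p-1}\le C$. Differentiating the Gaussians gives
$$|\nabla^ja|+|\nabla^jf|\le Ch^{-j}\rho,\qquad j=0,1,2.\tag{5}$$
So these derivatives are $O(h^{-j})$ in both $L^2$ and $L^\infty$. With $z=h^2|\tau|^2$ and the unitary Fourier transform,
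$$r_h(f)=\int(1-e^{-z})|\hat a(\tau)|^2d\tau.\tag{6}$$

A *weight* is a nonnegative $w\in C_c^\infty(\mathbb R^p)$. For bounded $b$, (4) gives
$$\frac1n\sum_iw(x_i)\,g_i\cdot(\kappa_h*b)(x_i)=\int(\lambda wa+R)\cdot b,\tag{7}$$
where $R(x)=n^{-1}\sum_ig_i\kappa_h(x-x_i)\{w(x_i)-w(x)\}$. Expand $w$ at $x$ and use $(x_i-x)\kappa_h(x-x_i)=h^2\nabla\kappa_h(x-x_i)$. This yields
$$|R|\le Ch^2(|\nabla a|+\rho)\le Ch\rho.\tag{8}$$

**Proof of Theorem 1** We need two lemmas.

**Lemma 1** *The gap is bounded away from zero on compact subsets of a cell.*

*Proof* Otherwise there are $x_l\to x$ in the cell and vectors $v_l\ne u^*$, critical at $x_l$, with $V(x_l,v_l)-V(x_l,u^*)\to0$. The $v_l$ are bounded by (1), so uniqueness of the minimizer gives $v_l\to u^*$.

For a convex polyhedral $F$ and $v$ near $u^*$, we have $\partial F(v)\subset\partial F(u^*)$. Hence $\zeta\cdot(v-u^*)=F(v)-F(u^*)$ for all $\zeta\in\partial F(v)$. Multiplying (1) by $v_l-u^*$ therefore gives
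$$0=V(x_l,v_l)-V(x_l,u^*)+\tfrac\lambda2|v_l-u^*|^2>0,$$
a contradiction. □

Fix a ball $B$ with closure in $D$. Call a sequence of vector fields $\xi:\mathbb R^p\to\mathbb R^p$ *admissible* if they are supported in a fixed compact subset of $B$ and
$$\|\xi\|_\infty+h\operatorname{Lip}(\xi)+\|\nabla\xi\|_2=O(1).$$
Write $\partial_\xi=\xi\cdot\nabla$. Below, $C_B$ does not depend on the sequence $\xi$.

**Lemma 2** *For admissible $\xi$,*
$$\Big|\frac1n\sum_i\zeta_i\cdot\partial_\xi f(x_i)+\sum_y\int q_yG_y(f)\operatorname{div}\xi\Big|\le C_B\|\xi\|_1+o(1).$$
*The same holds with $(\eta_i,H_y,f^-)$ in place of $(\zeta_i,G_y,f)$.*

*Proof* Put $\epsilon=(\omega_nh)^{1/2}$, so that $\epsilon/h^2=\omega_n/(\epsilon h)\to0$. The map $T(x)=x+\epsilon\xi(x)$ is a bi-Lipschitz bijection of $B$. Let $F_y=G_y\circ f$, which is bounded and $O(1/h)$-Lipschitz. By convexity and (5),
$$\zeta_i\cdot\partial_\xi f(x_i)\le\epsilon^{-1}\{F_{y_i}(Tx_i)-F_{y_i}(x_i)\}+O(\epsilon/h^2).$$
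Average over $i$, and replace $\mathbb P_n$ by $\mathbb P$ at a cost of $O(\omega_n/(\epsilon h))$. A change of variables gives
$$\int_Bq_y(F_y\circ T-F_y)=\int_B(F_y\circ T)\{q_y-(q_y\circ T)\det\nabla T\}.$$
Here $|q_y-q_y\circ T|\le C_B\epsilon|\xi|$ and $\det\nabla T=1+\epsilon\operatorname{div}\xi+O(\epsilon^2/h^2)$. Also $(q_yF_y)\circ T=q_yF_y+O(\epsilon/h)$. After division by $\epsilon$, the last integral is thus at most
$$-\int q_yF_y\operatorname{div}\xi+C_B\|\xi\|_1+O(\epsilon/h^2).$$
This proves one inequality, and $-\xi$ gives the other. The function $f^-$ obeys the same uniform derivative bounds, so the second claim follows in the same way. □

The proof of the theorem has four steps.

The first step draws consequences from the hypotheses. Since $(1-e^{-z/2})^2\le1-e^{-z}$, (6) gives $\|f-a\|_2^2\le r_h(f)$. Since $z^2\le(1-e^{-z})(z+z^2)$, the Cauchy–Schwarz inequality and (5) give $h^2\|\nabla a\|_2^2\le Cr_h(f)^{1/2}$. Also $\|f-f^-\|_{H^1}\le C\|f-f^-\|_h/h$. Hence
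$$\|f-a\|_2+h\|\nabla a\|_2+\|f-f^-\|_{H^1}\to0.\tag{9}$$

The second step evaluates $I=n^{-1}\sum_ig_i\cdot\partial_\xi f(x_i)$ in two ways, for admissible $\xi$. By $\nabla f=\kappa_h*\nabla a$ and (4), $I$ differs from $\lambda\int a\cdot\partial_\xi a$ by at most $C\,\mathbb P_nF$, where
$$F(x)=\int\kappa_h(v)\,|\nabla a(x+v)|\,|\xi(x+v)-\xi(x)|\,dv.$$
This function and its Lipschitz constant are $O(h^{-2})$, and $\mathbb PF\le Ch\|\nabla a\|_2\|\nabla\xi\|_2\to0$. Integrating by parts and using (9),
$$I=-\frac\lambda2\int|f|^2\operatorname{div}\xi+o(1).$$

On the other hand, (9) gives $\mathbb P_n|\nabla(f-f^-)|\to0$. So we may replace $f$ by $f^-$ in the terms of $I$ containing $\eta_i$. Lemma 2 and (9) then give $|I-\int\Phi(x,f)\operatorname{div}\xi|\le C_B\|\xi\|_1+o(1)$. Writing $e_n(x)=V(x,f(x))$, we conclude that
$$\Big|\int e_n\operatorname{div}\xi\Big|\le C_B\|\xi\|_1+o(1).\tag{10}$$

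The third step proves convergence. The $e_n$ are uniformly bounded, so a subsequence converges weakly-* in $L^\infty(D)$ to some $e$. Applying (10) to fixed smooth fields shows that $e$ is Lipschitz on $B$. For $\chi\in C_c^\infty(B)$, put
$$b_n=\chi(e_n-e),\qquad\psi_n=(1-\Delta)^{-1}b_n,\qquad\xi=\chi\nabla\psi_n.$$
The convolution kernel of $(1-\Delta)^{-1}$ and its gradient are integrable. The $b_n$ are bounded and $O(1/h)$-Lipschitz, and $\|\psi_n\|_{H^2}\le C\|b_n\|_2$. Hence $\xi$ is admissible.

By weak-* convergence, $\psi_n$ and $\nabla\psi_n$ tend to zero pointwise and boundedly. In particular $\|\xi\|_1\to0$. Since
$$\operatorname{div}\xi=-\chi b_n+\chi\psi_n+\nabla\chi\cdot\nabla\psi_n,$$
(10) gives $\int e_n\chi b_n\to0$. Also $\int e\chi b_n\to0$. Subtracting gives $\|b_n\|_2\to0$, so $e_n\to e$ on $D$.

The last step identifies $e$. Let
$$\sigma_n(x)=\frac1n\sum_i\kappa_h(x-x_i)\{|f(x_i)-f(x)|+|f^-(x_i)-f(x)|\}.$$
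Then $\int\sigma_n\le C(h\|\nabla f\|_2+\|f-f^-\|_2+\omega_n/h)\to0$. Pass to a subsequence along which $\sigma_n\to0$, $a-f\to0$ and $e_n\to e$ almost everywhere in $D$. Fix such an $x$, and follow a subsequence along which $f(x)$ converges to some $u$.

The subdifferentials of $G_y$ and $H_y$ near $u$ are contained in those at $u$. Hence, apart from terms of total weight $o(1)$, the $g_i$ in the sum (4) at $x$ belong to the convex compact sets $\partial H_{y_i}(u)-\partial G_{y_i}(u)$. The total weight $n^{-1}\sum_{y_i=y}\kappa_h(x-x_i)$ of class $y$ tends to $q_y(x)$. Thus $u$ satisfies (1), and $e(x)=V(x,u)$.

On a cell, the continuous function $e-V(\cdot,u^*)$ is therefore, almost everywhere, either zero or at least the gap. By Lemma 1, its zero set is open and closed. Connectedness gives the two alternatives. In the first, boundedness of $f$ and uniqueness of the minimizer give $f\to u^*$. □

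**Proof of Theorem 2** Write $f_m=\kappa_{h_m}*a_m$, $r_m=r_{h_m}(f_m)$ and, for $m\ge2$, $d_m=\|f_m-f_{m-1}\|_{h_m}^2$. For a weight $w$, or for $w\equiv1$, define the local objective
$$E_m^w=\frac1n\sum_iw(x_i)\phi_{y_i}(f_m(x_i))+\frac\lambda2\int w|a_m|^2.$$
The key fact is that Schedule A nearly decreases every local objective.

**Lemma 3** *We have $\sum_{m=2}^M(r_m/m+d_m)\le C$. For each weight $w$, $E_m^w\le E_l^w+Ch$ whenever $1\le l\le m\le M$.*

*Proof* Let $\delta_m=h_m^2-h_{m+1}^2=h_m^2/(m+1)$ and $\tilde a_m=\kappa_{\sqrt{\delta_m}}*a_m$, so that $f_m=\kappa_{h_{m+1}}*\tilde a_m$. With $z=h_m^2|\tau|^2$, put
$$c_m=\|a_m\|_2^2-\|\tilde a_m\|_2^2=\int(1-e^{-z/(m+1)})|\hat a_m|^2.$$
Concavity of $1-e^{-v}$ gives $c_m\ge r_m/(m+1)$. The inequality $v\le1-e^{-v}+v^2/2$ and (5) give
$$\frac{h_m^2\|\nabla a_m\|_2^2}{m+1}\le c_m+\frac C{m^2}.\tag{11}$$

At step $m+1$, convexity of $G_y$ and $H_y$ implies
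$$\phi_{y_i}(f_{m+1}(x_i))-\phi_{y_i}(f_m(x_i))\le-g_i\cdot(f_{m+1}-f_m)(x_i).$$
Multiply by $w(x_i)$, average, and apply (7) with $b=a_{m+1}-\tilde a_m$. We obtain
$$E_{m+1}^w-E_m^w\le\frac\lambda2\int w\{|\tilde a_m|^2-|a_m|^2-|b|^2\}+\|R_{m+1}\|_2\,d_{m+1}^{1/2}.\tag{12}$$
For $w\equiv1$ we have $R=0$, and the right side equals $-\lambda(c_m+d_{m+1})/2$. The objective is nonnegative, and it is bounded at $m=1$ by (5). Also $c_M\le C$. Hence $\sum c_m+\sum d_m\le C$, which proves the first claim.

For a weight $w$, Jensen's inequality gives
$$\int w|\tilde a_m|^2\le\int(\kappa_{\sqrt{\delta_m}}*w)|a_m|^2\le\int w|a_m|^2+C\delta_m,$$
and $\sum\delta_m\le h^2$. By (8) and (11), $\|R_m\|_2^2\le Ch^2(c_m+m^{-2})$, so $\sum\|R_m\|_2^2\le Ch^2$. Summing (12) and applying the Cauchy–Schwarz inequality proves the second claim. □

By Lemma 3, some $m=m(n)\in(m_0,M]$ satisfies $r_m+md_m\le C/\log M$. Then $r_m\to0$ and $d_m/h_m^2\le C/(h^2\log M)\to0$. Thus Theorem 1 applies to $f_m$. It suffices to prove the conclusion along each subsequence that it provides. By (9), $E_m^w\to\int we$ for every weight supported in $\Omega$.

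First take a nonzero weight supported in the given ball. Apply (7) at step $m_0$ with $b=a_{m_0}-u^*$. The left side tends to zero by hypothesis, so (8) gives $\int wa_{m_0}\cdot(a_{m_0}-u^*)\to0$. Moreover,
$$\int w(a_{m_0}-u^*)=\int w(f_{m_0}-u^*)+o(1)\to0.$$
Together these give $\int w|a_{m_0}-u^*|^2\to0$, and hence $E_{m_0}^w\to\int wV(x,u^*)$. Lemma 3 now implies $\int we\le\int wV(x,u^*)$, which excludes alternative (ii).

Next take any weight supported in $\Omega$. By Jensen's inequality, Lemma 3 and alternative (i),
$$\int wV(x,f_M)\le E_M^w+o(1)\le E_m^w+o(1)\to\int wV(x,u^*).$$
Since $f_M$ is bounded and $u^*$ is the unique minimizer, $f_M\to u^*$ on $\Omega$. □

The remaining proofs use two more lemmas. The first says that a single step acts pointwise in the limit.

**Lemma 4** *Consider steps with $h\to0$ and $\omega_nh^{-(p+2)}\to0$, and a ball $B\subset D$. Suppose there are fixed vectors $\eta_y^0$ such that $n^{-1}\sum_iw(x_i)|\eta_i-\eta^0_{y_i}|\to0$ for every weight supported in $B$. Let $\bar u(x)$ minimize $\Psi(x,u)+\lambda|u|^2/2$, where*
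$$\Psi(x,u)=\sum_yq_y(x)\{G_y(u)-\eta_y^0\cdot u\}.$$
*Then $a\to\bar u$ and $f\to\bar u$ on $B$.*

*Proof* The function $\bar u$ is bounded and continuous on $B$. Extend it by zero, and let $v=\kappa_h*\bar u$, so that $v\to\bar u$ in $L^1$. At each $x_i$,
$$G_{y_i}(f)-G_{y_i}(v)-\eta_i\cdot(f-v)\le-g_i\cdot(f-v).$$
By (7) and (8),
$$\int w\{\Psi(x,f)-\Psi(x,\bar u)\}\le-\lambda\int wa\cdot(a-\bar u)+o(1).$$
Since $-\lambda\bar u\in\partial_u\Psi(x,\bar u)$, the left side is at least $-\lambda\int w\bar u\cdot(f-\bar u)$. Here $f$ may be replaced by $a$ at a cost of $o(1)$, because $\kappa_h*(w\bar u)\to w\bar u$ in $L^1$. Thus $\int w|a-\bar u|^2\to0$. The claim for $f$ follows since $a$ is bounded. □

Lemma 4 can be iterated. Suppose the previous iterate converges on $B$ to a function with values in a compact set $Q$, near which each $H_y$ has the constant gradient $\eta_y^0$. Then $|\eta_i-\eta^0_{y_i}|\le C\operatorname{dist}(f^-(x_i),Q)$, so the hypothesis holds.

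For RSVM 2, put $t=|s|$, $c=(k-1)/k$, $\theta_l=q_l-t(q-q_l)$ and $\Phi^*=q-\max_l\theta_l$.

**Lemma 5** *Consider RSVM 2 with $k\ge3$ and $t\le1/(k-1)$. Fix $x\in D$, let $j$ maximize $q_j(x)$, and put $\beta=q_j-\max_{l\ne j}q_l$.*

(a) *The minimum of $\Phi$ is $\Phi^*=\Phi(x,u^j)$. If $\mu_j(u)\le0$, then $\Phi(x,u)\ge\Phi^*+\beta$.*

(b) *If $\eta^0=0$, then $\bar u=\min\{1,[2q_j-q]_+/(c\lambda)\}\,u^j$.*

(c) *Each $H_y$ is affine on $\{\mu_l>t\}$. With these gradients as $\eta^0$, we have $\bar u=u^l$ if $q_l>\lambda$.*

(d) *If $\beta>\lambda$, then $u^j$ is the unique minimizer of $V$, and $\operatorname{gap}\ge\beta-\lambda$.*

(e) *Every critical value is at most $3q$.*

*Proof* Let $u_l$ be a largest coordinate of $u$, and let $\nu=\min\{\mu_l(u),1\}$. Then $\phi_l=1-\nu$, and $\phi_y\ge1+\min(\nu,t)\ge1+t\nu$ for $y\ne l$. Also $u\cdot u^l=u_l\ge c\nu$ and $|u^l|^2=c$. Hence
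$$\Phi(x,u)\ge q-\nu\theta_l,\qquad|u|^2\ge c\nu^2,\tag{13}$$
and the second inequality is strict unless $u=\nu u^l$. Since $\theta_j\ge\beta$ and $\theta_j-\theta_l\ge\beta$ for $l\ne j$, this proves (a) and the first claim of (d).

For (b), we have $\Psi(x,u)\ge q-\nu(2q_l-q)$, with equality at $\nu u^l$. It remains to add $\lambda c\nu^2/2$ and minimize over $l$ and $\nu$.

For (c), the gradients are $\eta_y^0=e_l-e_y$. Hence $\Psi\ge q_lG_l+q-q_l$, with equality at $u^l$. With $\nu=\min\{[\mu_l(u)]_+,1\}$, the objective is at least $q-\nu q_l+\lambda c\nu^2/2$, which is smallest at $\nu=1$.

To bound the gap, let $u\ne u^j$ be critical, and note that $V(x,u^j)\le\Phi^*+\lambda/2$. If $\mu_j(u)\le0$, use (a). The case $\mu_j(u)>t$ is impossible by (c), because (1) is then the optimality condition for $\bar u$. If $0<\mu_j(u)\le t$, multiplying (1) by $u^j$ gives $\lambda u_j\ge2q_j-q$. Therefore $\Phi\ge q-\mu_j(u)(2q_j-q)\ge q-\lambda u_j$, and
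$$V\ge q-\lambda u_j+\lambda u_j^2/2\ge q-\lambda/2\ge\Phi^*+\beta-\lambda/2.$$

For (e), subgradients $\zeta$ of $G_y$ and $\eta$ of $H_y$ at $u$ satisfy $\zeta\cdot u\ge G_y(u)-1$ and $\eta\cdot u\le H_y(u)+t$. So (1) gives $\lambda|u|^2\le2q$, while $\Phi\le2q$. □

**Proof of Proposition 1** If $s<0$, every $H_y$ vanishes near zero. Parts (a) and (b) follow by induction from Lemma 4 and Lemma 5(b),(c).

For (c), we have $\sum_yq_yG_y(u)\ge\sum_yq_yG_y(0)$ everywhere. Consider a step at bandwidth $h_m$ with all $\eta_i=0$. Comparing its output with zero in (2) gives $\|a\|_2^2\le C\omega_n/h_m$. Hence
$$\|f\|_\infty\le\|\kappa_{h_m}\|_2\|a\|_2\le C(\omega_nh_M^{-p-1})^{1/2}\to0.$$
For large $n$, the next step again has all $\eta_i=0$, and the claim follows by induction. □

**Proof of Theorem 3** Let $U$ be a Bayes component of class $j$. Every compact $K\subset U$ lies in a connected open set with compact closure in $U$. By Lemma 5(d), this set is a cell of $u^j$ for all small $\lambda$.

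In cases (a) and (b), Lemmas 4 and 5 provide a ball with closure in $U$ on which $f_1\to u^j$ for all small $\lambda$. Enlarge $K$ to contain it. Theorem 2 gives $f_M\to u^j$ in $L^1(K)$. Finitely many such compact sets cover all but an arbitrarily small probability. This proves (a) and (b).

For (c), note that $\rho\to q$ pointwise on $D$, and hence in $L^1(\mathbb R^p)$ by Scheffé's lemma. Together with (5), this lets us integrate the limits below over $\mathbb R^p$.

By Lemma 4, the objective after the very first step tends to $\int V(x,\bar u)$, with $\bar u$ as in Lemma 5(b). We have $\lambda|\bar u|^2\le\min(\lambda,q)$, so dominated convergence gives
$$\lim_{\lambda\downarrow0}\int\{V(x,\bar u)-\Phi^*\}=\int_Z\max_l\theta_l\le\tfrac12\operatorname{pr}(X\in Z).\tag{14}$$

DCA steps do not increase the objective. Halving the bandwidth decreases the squared norm of $f_m$ by
$$\int(1-e^{-3z/4})|\hat a_m|^2\ge\tfrac34r_{h_m}(f_m).$$
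Hence some $m<M$ has $r_{h_m}(f_m)\le C/M$. Apply Theorem 1 to this critical point. Along any resulting subsequence, $E_{h_m}(f_m)\to\int_De\le\int V(x,\bar u)$.

Fix $\varepsilon>0$. Choose a compact set $K$ in the union of finitely many Bayes components $U$, such that $\operatorname{pr}(X\notin K)<\varepsilon$ and $\int_{K\cap U}\beta>\operatorname{pr}(X\in Z)/2$ for each of them. Since $e\ge\Phi^*$, alternative (ii) on a cell containing $K\cap U$ would give
$$\int_D(e-\Phi^*)\ge\int_{K\cap U}(\beta-\lambda).$$
For small $\lambda$, this contradicts (14). So alternative (i) holds on $K$. By monotonicity of the objective and Lemma 5(e),
$$\limsup_n\int\{\Phi(x,f_M)-\Phi^*\}\le\tfrac\lambda2\operatorname{vol}(K)+3\varepsilon.$$
By Lemma 5(a), the same bound holds for the integral of $\beta$ over the set where $f_M$ misses the Bayes class. Since $\beta(X)>0$ almost surely, letting $\lambda\downarrow0$ and then $\varepsilon\downarrow0$ proves (c). □

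**Proof of Theorem 4** We first compute the early iterates by Lemma 4. In the first step,
$$2\Psi=\sum_j\{q_j[2-u_j]_++(q-q_j)[1+u_j]_+\}.$$
The subdifferential of the $j$th term is $\{q-2q_j\}$ on $(-1,2)$. It is $[-q_j,q-2q_j]$ at $-1$, and $[q-2q_j,q-q_j]$ at $2$. A vector $u\in\mathbb U$ equals $\bar u$ if these three sets, shifted by $2\lambda u_j$, have a common point. We use two cases.

- If $q_1-\max(q_2,q_3)\ge3\lambda$, then $\bar u=(2,-1,-1)$, with common point $\max(q-2q_1+4\lambda,-2\lambda)$.
- If $q_1=q_2$ and $q/3-q_3\ge\lambda$, then $\bar u=(\frac12,\frac12,-1)$, with common point $q_3+\lambda$.

Now linearize at a vector whose coordinates are positive on $S$ and negative elsewhere. Then
$$2\Psi=\sum_{j\in S}\{q_j[2-u_j]_++(q-q_j)([1+u_j]_+-u_j)\}+\sum_{j\notin S}\{q_j([2-u_j]_++u_j)+(q-q_j)[1+u_j]_+\}.$$
Let $v^S=(2,-1,-1)$ for $S=\{1\}$, and $v^S=(2,2,-4)$ for $S=\{1,2\}$. Put $\ell_j=\min([2-u_j]_+,3)$. In both cases,
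$$2\{\Psi(x,u)-\Psi(x,v^S)\}\ge\sum_{j\in S}q_j\ell_j,\qquad|v^S|^2-|u|^2\le12\sum_{j\in S}\ell_j.\tag{15}$$
The first inequality holds term by term. The second follows from $|v^S|^2-|u|^2\le\min\{24,\,2v^S\cdot(v^S-u)\}$. Hence $\bar u=v^S$ whenever $q_j\ge12\lambda$ for all $j\in S$.

Taking $S=\{1\}$ proves (a), by induction and symmetry. For (b), take a point of $U$ with $P_1=P_2$, and let $\lambda$ be small. By continuity, the limit of $f_1$ is close to $(\frac12,\frac12,-1)$ on a small ball around this point. Taking $S=\{1,2\}$ shows that $f_2\to(2,2,-4)$ on that ball.

It remains to find a cell. We have $2\Phi=\sum_j\psi_j(u_j)$. Here $\psi_j$ equals $2q_j$ on $(-\infty,-1]$, equals $q-q_j$ on $[2,\infty)$, and is concave on $[-1,2]$. On $U$ we have $q_3<q/3$, so $\psi_3$ is minimal on $(-\infty,-1]$. For $j=1,2$, concavity gives $\psi_j(u_j)-\psi_j(2)\ge(q_j-q/3)\ell_j$. With $S=\{1,2\}$, (15) yields
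$$2\{V(x,u)-V(x,v^S)\}\ge\sum_{j=1}^2(q_j-q/3-12\lambda)\ell_j.$$
Where both coefficients are positive, every minimizer has $u_1,u_2\ge2$. On that set $\Phi$ is constant, and $v^S$ is the unique point of least norm. For small $\lambda$, therefore, $A$ and the ball lie in one cell of $(2,2,-4)$. Theorem 2 completes the proof. □
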